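\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{\bf The Price of Componentwise Estimation of Multivariate Location and Scatter: Identifiability, Minimax Bias and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Many scalable robust estimators of a scatter matrix use only low dimensional marginals of the data distribution. We determine which features of a contaminated $p$-variate normal distribution its $k$-variate marginals can reveal. Our main result is an explicit norm that decides whether outliers can make two well-conditioned normal distributions identical in every $k$-variate marginal. The norm passes from the Grothendieck factorization norm at $k=2$ to the Frobenius norm at $k=\sqrt p$. The criterion is sharp up to constants at both ends, and up to a factor $\sqrt{\log(e+p/k^2)}$ in between; this factor is attained. As a consequence, one minimum distance functional is nearly minimax for all seminorm losses at once. For standard losses we obtain the exact order of the minimax bias. With a proportion $\epsilon$ of outliers and $\Lambda=1+p/k^2$, it is $\min\{\epsilon\Lambda,\sqrt{\epsilon\Lambda}\}$ in Frobenius norm, $\epsilon\sqrt{p\Lambda}$ in nuclear norm, and $\min\{1,\epsilon\Lambda\}$ in operator norm and in total variation. Finally, the componentwise minimum density power divergence estimator, followed by a convex projection, is shown to be minimax among all pairwise procedures for every seminorm loss, up to a constant free of the dimension.
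\end{abstract}

\section{Introduction}
Robust estimation of a scatter matrix becomes expensive as the dimension grows. A long-standing remedy is to estimate each entry from the two variables that it involves. Gnanadesikan and Kettenring (1972) \cite{gk}, Ma and Genton (2001) \cite{mg} and Raymaekers and Rousseeuw (2021) \cite{frc} proceed in this way. Chakraborty, Basu and Ghosh (2024) \cite{cbg} applied the idea to the density power divergence (DPD) of Basu et al.\ (1998) \cite{bhhj}. Their componentwise minimum DPD estimator (CMDPDE) is highly efficient, has bounded influence in each entry, and remains computable when simultaneous minimization fails. Ghosh, Agostinelli and Basu (2026) \cite{gab} developed composite divergences built from general low dimensional components.

How much robustness do such procedures give up? If the whole joint distribution may be used, a proportion $\epsilon$ of outliers need only cause a bias of order $\epsilon$ at the normal model, in any dimension; see Chen, Gao and Ren (2018) \cite{cgr} and Diakonikolas et al.\ (2019) \cite{dk}. The guarantees known to us for pairwise estimators under arbitrary outliers are derived entry by entry, as in Loh and Tan (2018) \cite{lt}. Raymaekers and Rousseeuw (2023) \cite{chal} caution that methods confined to pairs are likely to suffer under adversarial outliers. Hu and Reingold (2021) \cite{hr} estimate a mean from few coordinates per unit, in a model where the outliers may also alter the pattern of missing values, and leave the covariance matrix for future work. We know of no published result that separates the limitations of particular componentwise estimators from those of the marginals themselves.

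In this article we study all functionals that depend on a distribution only through its $k$-variate marginals. Their bias is governed by a $k$-variate analogue of the total variation distance, which we compute for normal distributions. The main findings are the following.

\begin{itemize}
\item \textbf{A Formula for the Identifiable Features:} The distance is described by one explicit norm (Theorem \ref{t1}). The case $k=p$ is the well-conditioned case of the total variation bounds of Devroye, Mehrabian and Reddad (2018) \cite{dmr}.
\item \textbf{Minimax Bias for Every Loss:} The formula gives upper and lower bounds for every loss and every closed submodel (Theorem \ref{t2}), and exact orders for the usual matrix losses (Theorem \ref{t4}). For example, marginals of dimension of order $\sqrt p$ are necessary and sufficient to recover the whole distribution to total variation error $O(\epsilon)$.
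\item \textbf{Optimality of the CMDPDE:} Its bias is $O(\epsilon)$ in the factorization norm, which is much stronger than the entrywise norm. Up to constants and a projection, no pairwise procedure has smaller maximum bias in any seminorm (Theorem \ref{t3}).
\end{itemize}

Several ingredients come from earlier work. The passage from a distance to a bias bound follows Huber (1964) \cite{huber}, Donoho and Liu (1988) \cite{dl} and He and Simpson (1993) \cite{hs}. Our test functions have low coordinate degree in the sense of Kunisky (2024) \cite{kun}, who studies them in $L_2$ rather than in the uniform norm. Their duality with equality of marginals is that of Bogdanov et al.\ (2016) \cite{bivw}. The use of Markov--Bernstein inequalities to limit such functions goes back to Nisan and Szegedy (1994) \cite{ns}; see also Iyer et al.\ (2021) \cite{iyer}. Aaronson et al.\ (2016) \cite{aa} applied Grothendieck's theorem to bounded quadratic polynomials. Our main construction turns a quadratic form into a bounded function of low order while controlling two derivatives. It was suggested by the quantum mean estimation algorithm of Kothari and O'Donnell (2023) \cite{ko}, although it uses no result on quantum computation.

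Section \ref{s2} describes the model and the functionals. Section \ref{s3} states the results, and Section \ref{s4} discusses their scope. All proofs are in Appendix \ref{app}.

\section{Model Set-up and the Estimation Procedures}\label{s2}
\subsection{Functionals of Low Dimensional Marginals}
Write $\theta=(\mu,\Sigma)$ and $N_\theta=N(\mu,\Sigma)$. The data follow
\begin{equation}\label{model}
G=(1-\epsilon)N_\theta+\epsilon H,
\end{equation}
where $H$ is an arbitrary distribution on $\R^p$. A functional $T$ is \emph{$k$-wise} if $T(G)=T(G')$ whenever $G$ and $G'$ have the same $k$-variate marginals. For a parameter set $\Theta_0$ and a pseudometric loss $\ell$, the minimax bias is
\[
B_k(\epsilon)=\inf_{T\ k\text{-wise}}\ \sup_{\theta\in\Theta_0}\ \sup_H\ \ell\big(T((1-\epsilon)N_\theta+\epsilon H),\theta\big).
\]
The definition allows any further processing of the marginals, such as a correction for positive definiteness. A lower bound on $B_k$ applies to every estimator that converges to a $k$-wise functional.

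\subsection{The Componentwise Minimum DPD Functional}
Fix $\beta>0$. For a univariate or bivariate normal density $f$ and the corresponding marginal $G_S$ of $G$, the DPD objective is
\[
\int f^{1+\beta}-\Big(1+\frac1\beta\Big)\int f^\beta\,dG_S .
\]
The procedure of \cite{cbg} first minimizes the univariate objectives to obtain $(\hat\mu_j,\hat\sigma_j)$. With these values held fixed, it minimizes each bivariate objective over the correlation to obtain $\hat\rho_{ij}$. It then sets $\hat\Sigma_{ij}=\hat\sigma_i\hat\sigma_j\hat\rho_{ij}$, with $\hat\rho_{jj}=1$. The resulting functional $T_\beta^{\rm C}(G)=(\hat\mu,\hat\Sigma)$ is $2$-wise.

\subsection{The Proposed Minimum Distance Functional}
A function on $\R^p$ has \emph{order $k$} if it is a finite sum of bounded Borel functions, each depending on at most $k$ coordinates. Define
\[
d_k(P,Q)=\sup\Big\{\int f\,d(P-Q):\ f\text{ has order }k,\ 0\le f\le1\Big\}.
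\]
This pseudometric depends only on $k$-variate marginals, and $d_p$ is the total variation distance. The bounds $0$ and $1$ constrain the sum, not its terms. Hence $d_k$ can be much larger than the total variation distance in any single marginal.

Let $T_k(G)$ minimize $d_k(G,N_\theta)$ over $\theta\in\Theta_0$, with ties broken lexicographically and a fixed value assigned if no minimizer exists. This functional is $k$-wise, and it depends neither on $\epsilon$ nor on the loss.

\section{Theoretical Results}\label{s3}
\subsection{Technical Assumptions and Notation}
\begin{assumption}\label{a1}
We have $2\le k\le p$ and $\kappa\ge2$, and $\Theta_0$ is a nonempty closed subset of
\[
\Theta=\{(\mu,\Sigma):\ \mu\in\R^p,\ \kappa^{-1}I\preceq\Sigma\preceq I\}.
\]
\end{assumption}
\noindent
Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change. Let $M_j$ be the $j$-th row of $M$, let $\circ$ denote the entrywise product, and put
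\[
\|M\|_{1,2}=\sum_j\|M_j\|_2,\qquad \|M\|_{\infty\to1}=\max_{u,v\in[-1,1]^p}|u^\top Mv| .
\]
The factorization norm $\gamma_2(K)$ is the least value of $\max_i\|u_i\|\max_j\|v_j\|$ over Hilbert space representations $K_{ij}=\langle u_i,v_j\rangle$. For a real number $m\ge1$, define norms on vectors and matrices by
\[
|a|_m=\max\Big\{\|a\|_2,\frac{\|a\|_1}{m}\Big\},\qquad
|M|_m=\max\Big\{\|M\|_F,\frac{\|M\|_{1,2}}{m},\frac{\|M\|_{\infty\to1}}{m^2}\Big\}.
\]
For a real vector $h$ and a real symmetric matrix $\Delta$, the dual norms are
\[
\|h\|_{(m)}=\max_{|a|_m\le1}a^\top h,\qquad
\|\Delta\|_{(m)}=\max_{M=M^\top,\ |M|_m\le1}\tr(M\Delta),
\]
and $\|(h,\Delta)\|_{(m)}$ denotes their sum. By duality and Grothendieck's inequality,
\[
\|\Delta\|_{(k)}\asymp\inf\Big\{\|\Delta_1\|_F+k\max_j\|(\Delta_2)_j\|_2+k^2\gamma_2(\Delta_3):\ \Delta=\Delta_1+\Delta_2+\Delta_2^\top+\Delta_3\Big\}.
\]
The right side is a semidefinite program. Finally, set
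\[
\Lambda=1+\frac{p}{k^2},\qquad L=\min\Big\{k,\sqrt{\log(e+p/k^2)}\Big\}.
\]

\subsection{The Distance between Normal Distributions}
\begin{theorem}\label{t1}[Distance Formula]
Under Assumption \ref{a1}, let $\theta,\theta'\in\Theta$ and $(h,\Delta)=\theta'-\theta$. Then
\[
c\min\big\{1,\ \|h\|_{(k)}+\|\Delta\|_{(k)}\big\}\ \le\ d_k(N_\theta,N_{\theta'})\ \le\ C\kappa\big(\|h\|_{(k)}+L\|\Delta\|_{(k)}\big).
\]
The left inequality needs only $0\preceq\Sigma,\Sigma'\preceq I$.
\end{theorem}

The three constraints in $|M|_k\le1$ bound the standard deviation, the expected $\ell_1$ norm of the gradient, and the Hessian of the statistic $x^\top Mx$. The theorem says that a quadratic statistic obeying them can be estimated robustly from $k$-variate marginals and that, up to the factor $\kappa L$, no other can.

\begin{remark}\label{r1}
The factor $L$ is bounded when $k$ is bounded and when $k\ge\sqrt p$. In the second case $\|\Delta\|_{(k)}=\|\Delta\|_F$. For intermediate $k$ the factor cannot be deleted: it is attained when $p=r+k^22^r$ and $2\le r\le k/2$ (Appendix \ref{sharp}).
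\end{remark}

\subsection{Minimax Bias under a General Loss}
Let $\omega(t)=\sup\{\ell(\theta,\theta'):\theta,\theta'\in\Theta_0,\ \|\theta-\theta'\|_{(k)}\le t\}$.

\begin{theorem}\label{t2}[Identifiability and Minimax Bias]
There is an absolute constant $\epsilon_0>0$ such that the following hold under Assumption \ref{a1} for $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(i)] For every $\theta\in\Theta_0$ and every $G$ in (\ref{model}), $\|T_k(G)-\theta\|_{(k)}\le C\epsilon$.
\item[(ii)] If $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|_{(k)}\le c\epsilon/(\kappa L)$, then $N_\theta$ and $N_{\theta'}$ have $\epsilon$-contaminations with identical $k$-variate marginals.
\end{enumerate}
Consequently, for every loss,
\[
\tfrac12\,\omega\big(c\epsilon/(\kappa L)\big)\le B_k(\epsilon)\le\omega(C\epsilon).
\]
If $\Theta_0$ is convex, $T_k$ is minimax within a factor $C\kappa L$ simultaneously for all seminorm losses.
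\end{theorem}

\begin{remark}
For compact $\Theta_0$, the method of Yatracos (1985) \cite{yat} gives a sample version. Take a finite $\epsilon$-net $\mathcal N$ in total variation. For each pair in it, choose a test function attaining at least half of $d_k$. Select the net point $\hat\theta$ whose largest discrepancy from the sample means of these functions is least. If the sample size is at least $C\epsilon^{-2}\log(2|\mathcal N|/\alpha)$, Hoeffding's inequality shows that, with probability at least $1-\alpha$, the net point nearest to $\theta$ has discrepancy at most $3\epsilon$. Then $d_k(N_{\hat\theta},N_\theta)\le13\epsilon$, and Theorem \ref{t1} gives the bound in (i).
\end{remark}

\subsection{The Pairwise Case $(k=2)$}
Khintchine's inequality gives $\|M\|_F\le\|M\|_{1,2}\le\sqrt2\|M\|_{\infty\to1}$. Hence
\[
\|(h,\Delta)\|_{(2)}\asymp\|h\|_\infty+\gamma_2(\Delta).
\]
Bivariate marginals therefore locate $\Sigma$ within a $\gamma_2$-ball of radius of order $\epsilon$, and no better. The CMDPDE attains this accuracy.

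\begin{theorem}\label{t3}[Optimality of the CMDPDE]
For $\beta>0$ and $\kappa\ge2$ there are $\epsilon_1,C_1>0$, depending only on $\beta$ and $\kappa$, with the following property. For all $p\ge2$, $0<\epsilon\le\epsilon_1$, $\theta\in\Theta$ and $G$ in (\ref{model}), the value $T^{\rm C}_\beta(G)=(\hat\mu,\hat\Sigma)$ satisfies
\begin{equation}\label{cm}
\|\hat\mu-\mu\|_\infty+\gamma_2(\hat\Sigma-\Sigma)\le C_1\epsilon .
\end{equation}
Let $\Theta_0=\Theta$, and project $T_\beta^{\rm C}$ onto $\Theta$ in the norm appearing in (\ref{cm}). For every seminorm loss, the projected functional has maximum bias at most $C_1B_2(\epsilon)$. If $\epsilon p\le1$, the same holds without the projection.
\end{theorem}

For instance, (\ref{cm}) bounds the nuclear norm of the bias by $C_1\epsilon p$, whereas an entrywise bound gives only order $\epsilon p^{3/2}$. So the average error of the ordered eigenvalues of $\hat\Sigma$ is $O(\epsilon)$ in every dimension.

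\subsection{Example: Standard Loss Functions}
For the usual losses the factor $L$ disappears. Let $\|\cdot\|_{S_r}$ denote the Schatten norm, so that $r=1,2,\infty$ give the nuclear, Frobenius and operator norms.

\begin{theorem}\label{t4}[Exact Orders]
Under Assumption \ref{a1} and for $0<\epsilon\le\epsilon_0$, the minimax bias has the order shown in Table \ref{tab}, with constants depending only on $\kappa$. In each case it is attained by $T_k$.
\end{theorem}

\begin{table}[h!]
\centering
\begin{tabular}{lll}
\hline
Parameter set & Loss & Order of $B_k(\epsilon)$\\
\hline
$\Theta$ & $\|\Sigma-\Sigma'\|_{S_r}$, $2\le r\le\infty$ & $\min\{\epsilon\Lambda,(\epsilon\Lambda)^{1/r}\}$\\
$\Theta$ & $\|\Sigma-\Sigma'\|_{S_1}$ & $\epsilon\sqrt{p\Lambda}$\\
$\Theta$ & $\|\mu-\mu'\|_2$ & $\epsilon\sqrt\Lambda$\\
$\Theta$ & total variation & $\min\{1,\epsilon\Lambda\}$\\
$\Theta$, at most $s\le p$ nonzero entries per row of $\Sigma$ & $\|\Sigma-\Sigma'\|_{\op}$ & $\min\{1,\epsilon(1+s/k^2)\}$\\
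\hline
\end{tabular}
\caption{Minimax bias of $k$-wise functionals, with $\Lambda=1+p/k^2$.}
\label{tab}
\end{table}

Thus a proportion of outliers of order $1/p$ already forces a constant operator norm error on every pairwise procedure. Under row sparsity, $s$ replaces $p$ in this statement.

\section{Concluding Remarks}\label{s4}
The information that $k$-variate marginals carry about a contaminated normal distribution is described by the norm $\|\cdot\|_{(k)}$. For $k=2$ the CMDPDE extracts all of it, up to constants. The growth of its bias with the dimension is shared by all pairwise procedures, and a different divergence cannot remove it.

The results concern asymptotic bias under casewise contamination, for small $\epsilon$ and normal models with bounded condition number. For an arbitrary seminorm loss and intermediate $k$, we determine the minimax bias only up to the factor $L$. We also give no efficient algorithm for $T_k$ when $k$ grows. Finding one, and treating nearly singular or general elliptical models, remain open.

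\begin{appendices}
\section{Proofs of the Theorems}\label{app}
\subsection{Preliminary Results}
We use two forms of Grothendieck's theorem (Pisier (2012) \cite{pis}), with the constant rounded up to $2$. For real matrices $M$ and $K$,
\begin{equation}\label{g1}
\Big|\sum_{i,j}M_{ij}K_{ij}\Big|\le2\|M\|_{\infty\to1}\gamma_2(K).
\end{equation}
Also, there are probability vectors $\pi,\pi'$ such that, for all real $u,v$,
\begin{equation}\label{g2}
|u^\top Mv|\le2\|M\|_{\infty\to1}\Big(\sum_j\pi_ju_j^2\Big)^{1/2}\Big(\sum_j\pi'_jv_j^2\Big)^{1/2}.
\end{equation}
The norm $\gamma_2$ dominates every entry, is at most the largest Euclidean row norm, and is submultiplicative under $\circ$. For a positive semidefinite matrix it equals the largest diagonal entry. From (\ref{g1}) and the definitions,
\begin{equation}\label{rules}
|M\circ K|_m\le2\gamma_2(K)|M|_m,\qquad |uv^\top|_m\le|u|_m|v|_m,\qquad |\diag(u)|_m=|u|_m .
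\end{equation}
The formulas for $|\cdot|_m$ also define norms on complex vectors and matrices, and the middle inequality remains valid for them. Multiplication on either side by a diagonal matrix with entries in $[-1,1]$ does not increase $|\cdot|_m$.

If $\E_t$ is expectation under $N(\mu+th,\Sigma+t\Delta)$ and $F$ is smooth with bounded derivatives, the Gaussian interpolation formula states that
\begin{equation}\label{interp}
\frac{d}{dt}\E_tF=h^\top\E_t\nabla F+\tfrac12\tr(\Delta\,\E_t\nabla^2F).
\end{equation}
Throughout, $Z\sim N(0,I)$.

\begin{lemma}\label{l1}
If $d_k(P,Q)\le\epsilon$, there are distributions $H,H'$ such that $(1-\epsilon)P+\epsilon H$ and $(1-\epsilon)Q+\epsilon H'$ have the same $k$-variate marginals.
\end{lemma}
\begin{proof}
On the compact space $[-\infty,\infty]^p$, consider sums of continuous functions of at most $k$ coordinates. The functional $f\mapsto\int f\,d(P-Q)$ has norm at most $2\epsilon$ on this subspace. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ of total variation norm at most $2\epsilon$ with the same $k$-variate marginals as $P-Q$. Replacing infinite coordinates by $0$ preserves both properties, so we may take $\nu$ on $\R^p$.

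Since $\nu$ has total mass zero, its positive and negative parts $\nu_\pm$ have a common mass $b\le\epsilon$. The measures $(1-\epsilon)(P+\nu_-)$ and $(1-\epsilon)(Q+\nu_+)$ have the same $k$-variate marginals. Add to both a common measure of mass $\epsilon-(1-\epsilon)b\ge0$.
\end{proof}

\begin{lemma}\label{l2}
Let $f$ have order $k$ and $|f|\le1$. If $\E s(Z_1)=0$ and $\E s(Z_1)^2=1$, then
\[
\sum_j|\E f(Z)s(Z_j)|\le k.
\]
\end{lemma}
\begin{proof}
We use the square root substitution familiar from Bernstein inequalities on a simplex. For signs $u_j$, the function
\[
\prod_j\big(\cos(t/2)+u_js(z_j)\sin(t/2)\big)^2
\]
is a product probability density with respect to $N(0,I)$. Each factor is a trigonometric polynomial of degree one in $t$. The expectation of $f$ under this density is therefore a trigonometric polynomial of degree at most $k$, bounded by $1$. Its derivative at zero is $\sum_ju_j\E f(Z)s(Z_j)$, which Bernstein's inequality bounds by $k$.
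\end{proof}

\subsection{Proof of Theorem \ref{t1}: The Right Inequality}
\begin{proof}
Let $f$ have order $k$ and $|f|\le1$. Put $\sigma^2=1/(2\kappa)$, $f_1(x)=\E f(x+\sigma Z)$ and $f_2(x)=\E f_1(x+\sigma Z)$. Since $\nabla f_1(x)=\sigma^{-1}\E[f(x+\sigma Z)Z]$, Bessel's inequality and Lemma \ref{l2} give
\[
\|\nabla f_1\|_2\le1/\sigma,\qquad\|\nabla f_1\|_1\le k/\sigma
\]
everywhere. Thus $|\nabla f_2|_k\le1/\sigma$.

Fix $x$ and put $M=\sigma^2\nabla^2f_2(x)=\sigma\E[\nabla f_1(x+\sigma Z)Z^\top]$. Bessel's inequality, applied to each row, gives $\|M\|_F\le1$. For $u\in[-1,1]^p$, the function $u^\top\nabla f_1$ has order $k$ and is bounded by $k/\sigma$. A second use of Lemma \ref{l2} gives $\|M\|_{\infty\to1}\le k^2$. In particular, $\|M\|_{1,2}\le\sqrt2k^2$.

For another bound on $\|M\|_{1,2}$, choose unit vectors $b_j$ with $M_jb_j=\|M_j\|_2$. Splitting at $|b_j^\top Z|=t$ and using the Cauchy--Schwarz inequality on the tails,
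\[
\|M\|_{1,2}=\sigma\sum_j\E\big[\partial_jf_1(x+\sigma Z)\,b_j^\top Z\big]
\le tk+\big(p\,\E Z_1^2\mathbf 1\{|Z_1|>t\}\big)^{1/2}\le tk+C\sqrt p\,e^{-t^2/8}.
\]
Take $t^2=4\log(e+p/k^2)$. The bounds together give $|M|_k\le CL$.

The expectation of $f$ under $N(\mu,\Sigma)$ equals that of $f_2$ under $N(\mu,\Sigma-I/\kappa)$. Integrating (\ref{interp}) for $f_2$ proves the inequality.
\end{proof}

Lemma \ref{l2} with $s(z)=(z^2-1)/\sqrt2$ also gives $\sum_j|M_{jj}|\le\sqrt2k$ in this proof. Using the separate bounds on $M$ and (\ref{g1}), we obtain for $h=0$ the following estimates, which do not involve $L$:
\begin{equation}\label{nolog}
d_k(N_\theta,N_{\theta'})\le C\kappa\min\{\|\Delta\|_F,\ k^2\gamma_2(\Delta)\},\qquad
d_k(N_\theta,N_{\theta'})\le C\kappa k|t|\quad\text{if }\Delta=tI .
\end{equation}

\subsection{Proof of Theorem \ref{t1}: The Left Inequality}
\begin{proof}
\textbf{Step 1: Reductions.} The class of functions of order $k$ is invariant under translations, reflection and rescaling. Hence $d_k$ is invariant under these maps, and it does not increase when both arguments are convolved with the same distribution.

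Let $d=d_k(N_\theta,N_{\theta'})$. Convolving each distribution with its reflection, one at a time, and rescaling gives
\[
d_k(N(0,\Sigma),N(0,\Sigma'))\le2d.
\]
The triangle inequality and convolution with $N(0,I-\Sigma)$ then give
\[
d_k(N(0,I),N(h,I))\le3d.
\]
It suffices to treat these two pairs separately.

Fix a real $m\ge1$, and let $\delta$ be $\|\Delta\|_{(m)}$ for the first pair and $\|h\|_{(m)}$ for the second. The random map $x\mapsto\sqrt t\,x+\sqrt{1-t}\,Z$ does not increase $d_k$, preserves the form of each pair, and shrinks $\delta$ continuously to zero. To prove a lower bound $c\min\{1,\delta\}$ we may therefore assume $\delta\le1$.

We construct a function of order at most $C_0m$, bounded by an absolute constant, whose two expectations differ by at least $c\delta$. For $m=1$ we also give such a function of order $2$. This is enough: take $m=\max\{1,k/C_0\}$ and use $\|\cdot\|_{(k)}\le C_0^2\|\cdot\|_{(m)}$.

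\medskip\noindent
\textbf{Step 2: A polynomial.} Let $\eta\le1/15$ be a small positive absolute constant, chosen last; no constant $C$ below depends on it. Choose an odd integer $n\in[8m/\eta,10m/\eta]$. With $\mathcal T_n$ the Chebyshev polynomial, put
\[
g(\zeta)=\zeta\big(\mathcal T_n(\zeta/n)/\zeta\big)^8 .
\]
This is a polynomial of degree less than $8n\le C_0m$, where $C_0=80/\eta$. Since $\mathcal T_n(\zeta/n)=\pm\sin(n\arcsin(\zeta/n))$, we have $g'(0)=1$. On $[-n,n]$ we have $|\mathcal T_n(\lambda/n)|\le\min\{1,|\lambda|\}$, and so $|g|\le1$.

Let $\Gamma$ be the boundary of the rectangle $|\Re\zeta|\le n/2$, $|\Im\zeta|\le1$. On this rectangle $|\arcsin'(\zeta/n)|\le2$, so $|\mathcal T_n(\zeta/n)|\le\cosh2$. On $\Gamma$ we thus have $|\zeta|\ge1$ and $|g(\zeta)|\le C|\zeta|^{-7}$. With Cauchy's estimate for $g''$, this gives
\begin{equation}\label{gb}
\int_\Gamma|g(\zeta)||\zeta|^4\,|d\zeta|\le C,\qquad |g'(\lambda)-1|\le C|\lambda|\quad\text{for }\lambda\in[-n/4,n/4].
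\end{equation}

\medskip\noindent
\textbf{Step 3: Location.} Choose $a$ with $|a|_m\le1$, $a^\top h=\delta$ and all $a_jh_j\ge0$. Put $l(x)=\sum_ja_j\sin x_j$, so that $|l|\le m$. Since $\|h\|_\infty\le\delta\le1$, under $N(th,I)$ with $0\le t\le1$ we have $\E_t\cos x_j\ge0.3$ and $\E_t|l|\le2$. By (\ref{interp}) and (\ref{gb}),
\[
\frac d{dt}\E_t\,g(\eta l)=\eta\sum_ja_jh_j\E_t[g'(\eta l)\cos x_j]\ge\eta\delta(0.3-C\eta).
\]
For small $\eta$, the function $g(\eta l)$ is as required. For $m=1$, the function $l$ itself also serves.

\medskip\noindent
\textbf{Step 4: A quadratic statistic for the scatter.} From now on $\E_t$ refers to $N(0,\Sigma+t\Delta)$, $0\le t\le1$. Choose a symmetric $M$ with $|M|_m\le1$ and $\tr(M\Delta)=\delta$. Put
\[
y_j=5\sin(x_j/5),\qquad q=y^\top My,\qquad q_0=\E_0q .
\]
Each $b^\top y$ is a centered, $\|b\|_2$-Lipschitz function of a standard normal vector. The Gaussian Poincar\'e and concentration inequalities give
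\begin{equation}\label{mom}
\E_t(b^\top y)^2\le\|b\|_2^2,\qquad \E_t(b^\top y)^4\le C\|b\|_2^4,\qquad \mathrm{Var}_t(q)\le4\E_t\|My\|_2^2\le4 .
\end{equation}
In particular $|\E_t\,y_j(My)_j|\le\|M_j\|_2$, and so $|q_0|\le m$.

With $c_j=\cos(x_j/5)$, differentiation in $x$ gives
\[
\tfrac12\E_t\nabla^2q-M=M\circ K-\tfrac1{25}\diag\big(\E_t\,y_j(My)_j\big),\qquad K_{ij}=\E_t[(c_i-1)c_j]+\E_t[c_j-1].
\]
As $\|1-c_j\|_{L_2}\le1/25$, we have $\gamma_2(K)\le2/25$. By (\ref{rules}), the displayed difference has $|\cdot|_m$ norm at most $1/5$. Therefore
\begin{equation}\label{qd}
\tfrac45\delta\le\frac d{dt}\E_tq\le\tfrac65\delta .
\end{equation}
The function $q$ has order $2$ and $|q|\le25m^2$, which settles the claim of order $2$ for $m=1$. For general $m$ we must replace $q$ by a function bounded independently of $m$.

\medskip\noindent
\textbf{Step 5: Factorization.} Take $\pi,\pi'$ from (\ref{g2}), and let $W$ be the diagonal matrix with entries
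\[
w_j=m^2(\pi_j+\pi_j')+m\|M_j\|_2+m^2/p .
\]
Then $\tr W\le4m^2$ and $-W\preceq M\preceq W$. The matrix $A_0=W^{-1/2}MW^{-1/2}$ satisfies
\[
\|A_0\|_\op\le1,\qquad\|A_0W^{1/2}\|_F^2=\sum_j\|M_j\|_2^2/w_j\le1 .
\]
Let $A_0^\pm$ be its positive and negative parts, and define
\[
A=\begin{pmatrix}A_0^++I/m&0\\0&-A_0^--I/m\end{pmatrix},\qquad B=\begin{pmatrix}W^{1/2}\\W^{1/2}\end{pmatrix},\qquad V=AB .
\]
Then $M=B^\top AB$, $\|A\|_\op\le2$, $\|A^{-1}\|_\op\le m$ and $\|V\|_F\le1+\sqrt8<4$. Moreover $\|Bu\|_2\le3m\|u\|_\infty$, and the Cauchy--Schwarz inequality gives $\|B^\top Y\|_{1,2}\le3m\|Y\|_F$ for every $Y$ with $2p$ rows. It follows that, for all complex vectors $v$ and matrices $Y$ of the appropriate size,
\begin{equation}\label{vb}
|V^\top v|_m\le6\|v\|_2,\qquad|V^\top YV|_m\le36\|Y\|_\op .
\end{equation}
Indeed, the three terms in $|V^\top YV|_m$ are at most $16$, $24$ and $36$ times $\|Y\|_\op$.

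\medskip\noindent
\textbf{Step 6: The bounded function.} Consider the real symmetric matrix
\[
J(y)=\begin{pmatrix}-\eta q_0&(By)^\top\\By&-(\eta A)^{-1}\end{pmatrix}.
\]
Let $\Psi(y)$ be the upper left entry of $g(J(y))$, and put $F(x)=\Psi(y(x))$. For $\|y\|_\infty\le5$ we have $\|J(y)\|_\op\le m/\eta+15m\le n/4$, so $|F|\le1$. Since $\Psi$ is a polynomial of degree at most $C_0m$, the function $F$ has order at most $C_0m$.

By the Schur complement formula, the upper left entry of $(\zeta I-J(y))^{-1}$ is $1/D_\zeta$, where
\[
D_\zeta=\zeta-\eta(q-q_0)+\eta^2y^\top R_\zeta y,\qquad R_\zeta=\zeta V^\top(I+\zeta\eta A)^{-1}V .
\]
The contour $\Gamma$ is at distance at least $1$ from the spectrum of $J(y)$, so $|D_\zeta|\ge1$ on $\Gamma$. Also $\|(I+\zeta\eta A)^{-1}\|_\op\le|\zeta|$ on $\Gamma$. On the horizontal sides this follows from $|1+\zeta\alpha|\ge|\zeta|\,|\Im(1/\zeta)|=1/|\zeta|$ for real $\alpha$. On the vertical sides it holds because every eigenvalue of $\zeta\eta A$ has modulus at least $4$. Hence (\ref{vb}) gives
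\begin{equation}\label{rb}
|R_\zeta|_m\le C|\zeta|^2,\qquad|R_\zeta y|_m\le C|\zeta|^2\|Vy\|_2,\qquad|y^\top R_\zeta y|\le|\zeta|^2\|Vy\|_2^2 .
\end{equation}

\medskip\noindent
\textbf{Step 7: Comparison of $F$ with $\eta q$.} Write $\oint$ for $(2\pi i)^{-1}\int_\Gamma d\zeta$, and put $M_\zeta=M-\eta R_\zeta$, a complex symmetric matrix. Cauchy's formula gives $\Psi=\oint g/D_\zeta$. Differentiating in $y$,
\[
\nabla\Psi=2\eta\oint\frac{g}{D_\zeta^2}M_\zeta y,\qquad
\nabla^2\Psi=2\eta\oint\frac{g}{D_\zeta^2}M_\zeta+8\eta^2\oint\frac g{D_\zeta^3}(M_\zeta y)(M_\zeta y)^\top .
\]
Let $\Xi=1+|q-q_0|+\|Vy\|_2^2+|My|_m^2$. Since $|D_\zeta|\ge1$ and $|\zeta|\ge1$,
\[
|D_\zeta^{-2}-\zeta^{-2}|\le2|D_\zeta-\zeta|\le2\eta|\zeta|^2\,\Xi .
\]
Furthermore $\oint g/\zeta^2=g'(0)=1$. Combining these facts with (\ref{rules}), (\ref{gb}) and (\ref{rb}), we obtain
\[
|\nabla\Psi-2\eta My|_m\le C\eta^2\Xi^{3/2},\qquad|\nabla^2\Psi-2\eta M|_m\le C\eta^2\Xi .
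\]
The first two derivatives of $y_j$ with respect to $x_j$ lie in $[-1,1]$. The chain rule and (\ref{rules}) therefore give $|\nabla_x^2(F-\eta q)|_m\le C\eta^2\Xi^{3/2}$.

We claim that $\E_t\Xi^2\le C$. By (\ref{qd}), $|\E_tq-q_0|\le6/5$, so $\E_t(q-q_0)^2\le6$ by (\ref{mom}). By (\ref{mom}) and Minkowski's inequality, the $L_4$ norms of $\|Vy\|_2$, $\|My\|_2$ and $\|My\|_1$ are at most $C\|V\|_F$, $C\|M\|_F$ and $C\|M\|_{1,2}$. The claim follows.

Consequently $|\E_t\nabla_x^2(F-\eta q)|_m\le C\eta^2$. By (\ref{interp}), (\ref{qd}) and the definition of $\delta$ as a dual norm,
\[
\E_1F-\E_0F\ge\tfrac45\eta\delta-C\eta^2\delta\ge\eta\delta/2
\]
for a sufficiently small absolute constant $\eta$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
\begin{proof}
The map $\theta'\mapsto d_k(G,N_{\theta'})$ is continuous, tends to $1$ as $\|\mu'\|\to\infty$, and is at most $\epsilon$ at $\theta$. So its minimizers over $\Theta_0$ form a nonempty compact set, and $d_k(N_{T_k(G)},N_\theta)\le2\epsilon$. If $2\epsilon_0$ is below the constant $c$ of Theorem \ref{t1}, this gives (i). Part (ii) follows from the right inequality of Theorem \ref{t1} and Lemma \ref{l1}.

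Part (i) gives $B_k(\epsilon)\le\omega(C\epsilon)$. A $k$-wise functional takes the same value at the two contaminations in (ii), so it errs by at least $\ell(\theta,\theta')/2$ at one of them. This gives the lower bound. For convex $\Theta_0$ and a seminorm loss, $\omega(\alpha t)\ge\alpha\omega(t)$ for $0\le\alpha\le1$, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
\begin{proof}
Here constants may depend on $\beta$ and $\kappa$. By coordinatewise equivariance, it suffices to prove (\ref{cm}) when the clean distribution is $N(0,R)$ for a correlation matrix $R=(\rho_{ij})$ with $\kappa^{-1}I\preceq R\preceq\kappa I$. Then $|\rho_{ij}|\le1-1/\kappa$ for $i\ne j$, and $\sum_j\rho_{ij}^2\le\kappa$.

\medskip\noindent
\textbf{Step 1: Entrywise bounds.} Let $f_0$ be a clean univariate or bivariate marginal density, and let $\mathcal D(f)$ be the DPD between $f_0$ and a normal density $f$. We have $\sup f^\beta\le(1+\beta)\int f^{1+\beta}$, and Young's inequality gives $\int f^{1+\beta}\le2\mathcal D(f)+C$. For small $\epsilon$, the contaminated objective therefore lies between $\mathcal D/2-C\epsilon$ and $3\mathcal D/2+C\epsilon$, up to an additive constant.

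The integrand of $\mathcal D$ is a Bregman divergence. Thus $\mathcal D(f)\to0$ forces convergence of the densities in measure, hence in $L_1$, and hence convergence of the parameters. By a subsequence argument, this is uniform over the compact range of clean correlations.

In the univariate step, compare the objective with its value at the true parameter. In the bivariate step, compare it with its value at the true correlation and the fitted marginal parameters. It follows that the minimizers exist and tend to the true values uniformly as $\epsilon\to0$. They therefore solve the estimating equations. These have bounded smooth scores and a nonsingular derivative at the model, so
\[
|\hat\mu_j|+|\hat\sigma_j-1|+|\hat\rho_{ij}-\rho_{ij}|\le C\epsilon .
\]

\medskip\noindent
\textbf{Step 2: Reduction to zero correlation.} Let $f_r$ be the standard bivariate normal density with correlation $r$, and put
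\[
\psi(u,v;r)=\partial_r\Big[\int f_r^{1+\beta}-(1+1/\beta)f_r^\beta(u,v)\Big],\qquad U_j=(X_j-\hat\mu_j)/\hat\sigma_j .
\]
Let $S_{ij}(r,\rho)=\E\psi(U_i,U_j;r)$, computed with the clean correlation set to $\rho$ and with $H$ unchanged. The values $\hat\mu_j,\hat\sigma_j$ do not depend on $\rho$, and $S_{ij}(\hat\rho_{ij},\rho_{ij})=0$.

On compact subsets of $(-1,1)^2$, the function $S_{ij}$ is within $C\epsilon$ in $C^1$ norm of its uncontaminated version $S$. The latter is smooth and satisfies
\[
S(\rho,\rho)=0,\qquad\partial_rS(\rho,\rho)=(1+\beta)\int f_\rho^{\beta-1}(\partial_\rho f_\rho)^2>0 .
\]
For $|\rho|\le1-1/\kappa$, the function $S_{ij}(\cdot,\rho)$ thus has a unique root $\rho+b_{ij}(\rho)$ in a fixed neighborhood of $\rho$. Implicit differentiation gives $|b_{ij}|+|b_{ij}'|\le C\epsilon$. Hence
\[
|\hat\rho_{ij}-\rho_{ij}-b_{ij}(0)|\le C\epsilon|\rho_{ij}|\qquad(i\ne j).
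\]
The matrix of these remainders, with zero diagonal, has Euclidean row norms at most $C\epsilon$. So its $\gamma_2$ norm is at most $C\epsilon$.

\medskip\noindent
\textbf{Step 3: Solving all pairs together.} Fourier inversion of the Gaussian function $f_r^\beta$ gives
\[
\psi(u,v;r)=\int e^{\mathrm i(su+tv)}\,d\nu_r(s,t).
\]
The measure $\nu_r$ is a point mass at the origin plus a polynomial multiple of $\exp\{-(s^2+2rst+t^2)/(2\beta)\}\,ds\,dt$, with coefficients analytic in $r$. It is analytic in total variation norm for complex $|r|<1$. By Cauchy's estimates, $\nu_r=\sum_{l\ge0}r^l\nu^{(l)}$ with $\|\nu^{(l)}\|\le C2^l$.

When the clean correlation is zero, the characteristic function of $(U_i,U_j)$ is
\[
(1-\epsilon)\varphi_i(s)\varphi_j(t)+\epsilon\,\E_H\big[e^{\mathrm isU_i}e^{\mathrm itU_j}\big],\qquad\sup_s|\varphi_j(s)-e^{-s^2/2}|\le C\epsilon .
\]
Use the same formula for $i=j$. Since all pairs share the same $H$, the last expectation is a matrix of inner products of unit vectors in $L_2(H)$. The displayed matrix thus differs from the constant matrix $e^{-(s^2+t^2)/2}$ by at most $C\epsilon$ in $\gamma_2$ norm. Integrating against $\nu^{(l)}$, we obtain for $|r|<1/2$
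\[
S_{ij}(r,0)=\sum_{l\ge0}\big(s_l+(K_l)_{ij}\big)r^l,\qquad|s_l|\le C2^l,\quad\gamma_2(K_l)\le C\epsilon2^l .
\]
The coefficients are real, with $s_0=0$ and $s_1>0$.

Consider the map on real matrices
\[
Y\longmapsto-\frac1{s_1}\Big(K_0+\sum_{l\ge1}K_l\circ Y^{\circ l}+\sum_{l\ge2}s_lY^{\circ l}\Big).
\]
If $\gamma_2(Y)\le a\le1/4$, submultiplicativity bounds the norm of the image by $C(\epsilon+a^2)$. For $a=2C\epsilon$ and small $\epsilon$, the map sends this ball continuously into itself. By Brouwer's theorem it has a fixed point. The off-diagonal entries of the fixed point are roots of size $O(\epsilon)$, so they equal $b_{ij}(0)$ by uniqueness.

Deleting the diagonal at most doubles $\gamma_2$. With Step 2, this gives $\gamma_2(\hat R-R)\le C\epsilon$ for $\hat R=(\hat\rho_{ij})$. Since $\gamma_2(R)=1$ and $|\hat\sigma_j-1|\le C\epsilon$, (\ref{cm}) follows.

\medskip\noindent
\textbf{Step 4: Optimality.} Let $(h,\Delta)$ be any error of the projected functional. Then $\|h\|_\infty+\gamma_2(\Delta)\le C\epsilon$ and $\|\Delta\|_\op\le C$. When $\epsilon p\le1$, both bounds also hold without projection. For a small constant $c$, the points $(0,\frac34I)$ and $(ch,\frac34I+c\Delta)$ lie in $\Theta$ and satisfy Theorem \ref{t2}(ii) with $k=2$. Hence $B_2(\epsilon)$ is at least $c/2$ times the seminorm of $(h,\Delta)$.
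\end{proof}

\subsection{Proof of Theorem \ref{t4}}
\begin{proof}
Here constants may depend on $\kappa$.

\medskip\noindent
\textbf{Upper bounds.} The error $(h,\Delta)$ of $T_k$ satisfies $\|(h,\Delta)\|_{(k)}\le C\epsilon$ and $\|\Delta\|_\op\le1$. Testing with $a=h$ gives $\|h\|_2\le C\epsilon\sqrt\Lambda$. Testing with $M=\Delta$ gives
\[
\|\Delta\|_F^2\le C\epsilon\max\big\{\sqrt\Lambda\,\|\Delta\|_F,\ \Lambda\|\Delta\|_\op\big\}.
\]
Since $\|\Delta\|_\op\le\min\{1,\|\Delta\|_F\}$, we get $\|\Delta\|_F\le C\min\{\epsilon\Lambda,\sqrt{\epsilon\Lambda}\}$. For $r\ge2$, use $\|\Delta\|_{S_r}\le\min\{\|\Delta\|_F,\|\Delta\|_F^{2/r}\}$.

If $\|M\|_\op\le1$, then $|M|_k\le\sqrt{p\Lambda}$, which gives the nuclear norm bound. The total variation bound follows from Theorem \ref{t1} with $k=p$.

In the sparse case, let $v$ be a unit vector with $|v^\top\Delta v|=\|\Delta\|_\op$, and put $M_{ij}=v_iv_j\mathbf 1\{\Delta_{ij}\ne0\}$. Each row and column of $\Delta$ has at most $2s$ nonzero entries. By the Cauchy--Schwarz inequality,
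\[
\|M\|_F\le1,\qquad\|M\|_{1,2}\le\sqrt{2s},\qquad\|M\|_{\infty\to1}\le2s.
\]
Thus $\|\Delta\|_\op=|\tr(M\Delta)|\le C\epsilon(1+s/k^2)$.

\medskip\noindent
\textbf{Lower bounds.} By Lemma \ref{l1}, it suffices to perturb $(0,I/2)$ within the parameter set and within $d_k$-distance $\epsilon$. The following perturbations are admissible for small $c$, by Theorem \ref{t1} and (\ref{nolog}).

Put $t=c\epsilon\max\{p^{-1/2},k^{-1}\}$. For location take $h=t\mathbf 1$, and for the nuclear norm take $\Delta=tI$.

For $r\ge2$ and $p\le k^2$, add $c\epsilon$ to one diagonal entry. For $r\ge2$ and $p>k^2$, let $b=\min\{p,\lfloor k^2/\epsilon\rfloor\}$. Let $\Delta$ have $\lfloor p/b\rfloor$ diagonal blocks of size $b$, with all entries in these blocks equal to $c\epsilon/k^2$ and zeros elsewhere. Then $\gamma_2(\Delta)=c\epsilon/k^2$ and $0\preceq\Delta\preceq cI$. If $b=p$, the nonzero eigenvalue is at least $c\epsilon\Lambda/2$. Otherwise at least $\epsilon\Lambda/4$ eigenvalues are at least $c/2$. This proves the Schatten norm bounds.

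The same pairs give the total variation bound, by Theorem \ref{t1} with $k=p$. Carrying out the construction on the first $s$ coordinates gives the sparse bound.
\end{proof}

\section{The Example in Remark \ref{r1}}\label{sharp}
Reserve the first $r$ coordinates, and divide the others into $2^r$ blocks of size $k^2$, indexed by $u\in\{-1,1\}^r$. Put $\Delta_{ij}=\Delta_{ji}=u_i/\sqrt r$ for $i\le r$ and $j$ in block $u$, with zeros elsewhere. Every row below the first $r$ has unit length, so $\|\Delta\|_{(k)}\le2k$.

Step 3 in the proof of the left inequality supplies a function $\phi$ on $\R^{k^2}$ of order at most $k/2$, with $|\phi|\le1$ and $\sum_j\E\,\partial_j\phi(Z)\ge ck$. Let $f$ apply $\phi$ to the block indexed by the signs of $x_1,\dots,x_r$. This is a version of the address function of Boolean complexity. It has order $k$, and
\[
\frac d{dt}\Big|_{t=0}\int f\,dN(0,I+t\Delta)=\tfrac12\E[f(Z)Z^\top\Delta Z]=\sqrt{2r/\pi}\,\sum_j\E\,\partial_j\phi(Z)\ge ck\sqrt r .
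\]
Since $L\asymp\sqrt r$, we get $d_k(N(0,I),N(0,I+t\Delta))\ge cL\|t\Delta\|_{(k)}$ for small $t>0$. Multiplying both covariance matrices by $3/4$ places them in $\Theta$.
\end{appendices}

\end{document}
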